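\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{{\mathbb R}}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\integ}{{\mathbb Z}}
\newcommand{\posint}{{\mathbb Z}_+}
\newcommand{\E}{{\mathbb E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Weight-Free Targeting of Reaction Networks Observed in Time Snapshots}
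\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic reaction network that is observed exactly, but only in part and at discrete times, has a conditional law that is hard to sample. The targeting method of Rathinam and Yu represents this law by weighted Poisson bridges. We show that its weight may have no finite moment of order greater than one, and that its estimates may converge more slowly than every power of the sample size. We then remove the weight. For mass action networks of system size $V$ under a growth condition, we construct a targeting algorithm whose output has exactly the conditional law. Its expected cost is $O(V)$, the order of a single unconditioned Gillespie run. This bound is uniform over compact sets of strictly feasible observations, including those of exponentially small probability. An exact sample of the state at a given time costs only $O(V^\epsilon)$, for any $\epsilon>0$. Several snapshots are covered under a further stoichiometric condition.
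\end{abstract}

\section{Introduction}\label{sec-intro}

Populations of molecules, infected individuals or animals are commonly modeled by a Markov chain $Z(t)=Z_0+\nu R(t)$ on $\posint^n$, where $R$ counts the firings of $m$ reaction channels. Often only a part $Y$ of the state $Z=(X,Y)$ can be measured, and only at finitely many times. Inference then rests on the law of the path given the event $O=\{Y(t_l)=y_l,\ l=1,\dots,T_s\}$, and in particular on
\[
\pi(t,z)=P\{Z(t)=z\mid O\}.
\]

Rathinam and Yu \cite{RY} introduced the {\em targeting method} for this problem. It first draws total reaction counts that satisfy the linear constraints imposed by the observation. It then interpolates them by Poisson bridges to obtain a proxy $I$ for $R$. Their main theorem states that, for nonnegative measurable $\phi$,
\begin{equation}\label{eq-RY}
\E[\phi(R,Z_0)\mid O]=\frac{\E_0[\phi(I,\tilde Z_0)\,W]}{\E_0[W]} .
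\end{equation}
Here $\E_0$ is expectation over the simulation, $\tilde Z_0$ is the simulated initial state, and $W$ is a Poisson probability times a Girsanov factor. The theorem gives no control of $W$, and an $L^1$ error bound of order $N_s^{-1/2}$ for $N_s$ particles is left open in \cite{RY}.

Let us recall what other methods provide, in terms of the system size $V$. One run of the Gillespie algorithm \cite{Gillespie} takes order $V$ operations. Repeating it until $O$ occurs gives an exact sample after $1/P(O)$ runs on average, a number that is exponential in $V$ for atypical observations. Direct sampling and uniformization \cite{HS}, and matrix exponential methods \cite{Sherlock}, work with the rate matrix on a finite state space, whose size grows as a power of $V$. Guided proposals \cite{GW,GS} approximate the conditional propensities and correct by a weight. Corstanje and van der Meulen \cite{CM} establish absolute continuity and a likelihood ratio formula for such proposals under exact partial observations. Black \cite{Black} constructs proposals for epidemic models that match the data exactly. In rare event simulation, there are importance samplers based on subsolutions for particular jump models \cite{DHN}, and Markov chain methods on conditioned paths \cite{SMB}. Petrack and Doty \cite{PD} accelerate exact simulation without conditioning. We know of no result for general nonlinear networks that produces a conditioned path, or one effective sample, at the cost of a bounded number of Gillespie runs.

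Theorem \ref{thm-main} below is such a result. It keeps the two steps of the targeting method and carries out each of them exactly. For a given initial state, \eqref{eq-RY} then holds with $W\equiv1$, at expected cost $O(V)$ per particle, however small $P(O)$ is. The most likely path to the observation need not be unique or nondegenerate. A change of algorithm is necessary: Proposition \ref{prop-slow} shows that the rate $N_s^{-1/2}$ fails for Poisson targeting on a linear network with two reactions.

The main ingredient is a series for the logarithm of the probability of prescribed reaction counts. It converges geometrically, uniformly in $V$, on time intervals that contain order $V$ reactions. Several ideas come from elsewhere. Computing a partition function from the first terms of its logarithm is the approach of Barvinok \cite{Barvinok}, and obtaining convergence from a differential equation is in the spirit of Brydges and Kennedy \cite{BK}. Exact decisions from truncated series are Devroye's series method \cite{Devroye}. Finite mixtures of exponential tilts go back to Sadowsky and Bucklew \cite{SB}, and the action functional is the one in the large deviation principle of Patterson and Renger \cite{PR}. Sampling by approximation of a smooth log density is studied in \cite{HB}.

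The plan is as follows. Section \ref{sec-RN} fixes the model and the assumptions. Section \ref{sec-alg} states the result and describes the algorithm, Section \ref{sec-ex} gives examples, and Section \ref{sec-concl} discusses the limitations. Appendix A treats Poisson targeting, and Appendix B proves the main theorem.

\section{Reaction Networks and the Sampling Problem}\label{sec-RN}

Channel $j\in\{1,\dots,m\}$ fires with propensity $a_j(z)$ and changes the state by $\nu_j$, the $j$th column of $\nu\in\integ^{n\times m}$. We put $a_0=\sum_j a_j$. The rows of $\nu$ that belong to $X$ and to $Y$ form $\nu'$ and $\nu''$. The snapshot times $0=t_0<t_1<\dots<t_{T_s}=T$ are fixed, $\bar y=(y_1,\dots,y_{T_s})$, and $P_{z_0}$ is the law of the network started at $z_0$. Inequalities between vectors hold in every component, $|\cdot|$ is the $\ell^1$ norm, and $e_j$ is the $j$th unit vector.

For a system size $V\in\nat$, the propensities are
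\begin{equation}\label{eq-prop}
a_j(z)=V\alpha_j^V(z/V),\qquad
\alpha^V_j(x)=c_j(x)\prod_{i=1}^n\prod_{q=0}^{\sigma_{ij}-1}\Bigl(x_i-\frac qV\Bigr).
\end{equation}
The reactant numbers $\sigma_{ij}\in\posint$ satisfy $\sigma_{ij}\ge-\nu_{ij}$. Each $c_j$ is bounded on $[0,\infty)^n$ and is a quotient of two polynomials that are positive there. Constant $c_j$ give mass action kinetics, and other choices give saturating rates such as Michaelis--Menten. As $V\to\infty$, $\alpha_j^V(x)$ tends to $\alpha_j(x)=c_j(x)\prod_i x_i^{\sigma_{ij}}$ locally uniformly.

\begin{assumption}\label{ass-growth}
There are $w\in(0,\infty)^n$ and $C<\infty$ such that, for all $V$ and $z\in\posint^n$,
\[
\sum_j(e^{w\cdot\nu_j}-1)\,a_j(z)\le C(V+w\cdot z).
\]
\end{assumption}

This holds, for instance, if $w\cdot\nu_j\le0$ for all channels of order at least two. It excludes explosion (Lemma \ref{lem-jumps}) and allows infinite state spaces.

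\begin{assumption}\label{ass-snap}
Either $T_s=1$, or there is $\kappa\in[0,\infty)^m$ with $\nu''\kappa=0$ and $\nu'\kappa>0$.
\end{assumption}

The first alternative is the targeting problem of \cite{RY}. The second says that the hidden species can be produced without a net change of the observed ones. It is vacuous when all species are observed.

We call $\omega=(x_0,\zeta_1,\dots,\zeta_{T_s})$ {\em strictly feasible} if $x_0>0$ and there are vectors $0<\bar r_1<\dots<\bar r_{T_s}$ in $\real^m$ such that each $x_0+\nu\bar r_l$ is positive and has observed part $\zeta_l$. This condition involves only the stoichiometry. It does not ask the data to be near the solution of the reaction rate equations. We fix a compact set $\sK$ of strictly feasible points. An {\em instance} is a triple $(V,z_0,\bar y)$ with
\[
(z_0,\bar y)/V\in\sK\qquad\text{and}\qquad P_{z_0}(O)>0 .
\]

\begin{remark}
A species on which no propensity depends, such as a photon count, may start from zero. Adding $V$ to its copy number does not change $R$.
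\end{remark}

Cost is counted in the real number model, as is usual for exact sampling \cite{Devroye}. Arithmetic operations, comparisons, integer parts, $\exp$, $\log$, $\log\Gamma$, uniform random numbers, and the real roots of a polynomial of bounded degree each cost one unit. An algorithm may store finitely many constants. These constants, and those written $C$ or $O(\cdot)$, may depend on the network, the fixed times, $\sK$ and the exponent $\epsilon$ below. They never depend on the instance.

\section{The Exact Targeting Algorithm}\label{sec-alg}

We state the result in Section \ref{sec-result}. Section \ref{sec-short} gives the series on which the algorithm relies, and Section \ref{sec-steps} describes its two steps.

\subsection{Main Result}\label{sec-result}

\begin{theorem}\label{thm-main}
Let Assumptions \ref{ass-growth} and \ref{ass-snap} hold. Fix $\epsilon\in(0,1)$ and a finite set $\mathcal T\subset[0,T]$. There are a constant $C$ and an algorithm with the following properties for every instance. All costs include preparation.
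\begin{enumerate}
\item[(a)] At expected cost at most $CV$, it returns a path $I$ such that, for every nonnegative measurable $\phi$,
\[
\E_{z_0}[\phi(R)\mid O]=\E_0[\phi(I)].
\]
\item[(b)] If only $(I(t))_{t\in\mathcal T}$ is required, the expected cost is at most $CV^\epsilon$.
\item[(c)] At expected cost at most $CV$, it returns a likelihood estimate $W$, independent of $I$, with
\[
\E_0[W]=P_{z_0}(O),\qquad 0\le W\le C P_{z_0}(O),\qquad
\operatorname{Var}_0(W)\le CV^{\epsilon-1}P_{z_0}(O)^2 .
\]
\end{enumerate}
\end{theorem}

The order $V$ in (a) is optimal for any method that lists the jumps of the path, since the conditioned path has at least $V/C$ jumps with probability tending to one. Corollaries \ref{cor-rate} and \ref{cor-mu} give the error of the resulting filter and the form of \eqref{eq-RY} for a random initial state.

\subsection{Conditional Propensities on a Short Interval}\label{sec-short}

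In this subsection the propensities may be arbitrary. Fix $\delta>0$, $B\in\nat$ and $\sB=\{0,\dots,B\}^m$. Let $z$ be a state with $a_j(z)>0$ for all $j$ and $z-\nu k\ge0$ for all $k\in\sB$. We write the probability of arriving at $z$ after time $s$ and counts $k$ as
\begin{equation}\label{eq-H}
p_z(s,k)=P_{z-\nu k}\{R(s)=k\}
=H(s,k)\prod_{j=1}^m e^{-sa_j(z)}\frac{(sa_j(z))^{k_j}}{k_j!}.
\end{equation}
Thus $H$ is the mean Girsanov weight of a Poisson bridge with intensities $a_j(z)$. The variation of the propensities is described by
\[
f_0(k)=a_0(z)-a_0(z-\nu k),\qquad f_j(k)=\frac{a_j(z-\nu k)}{a_j(z)}-1\quad(1\le j\le m).
\]
Every function on $\sB$ has a unique expansion $f(k)=\sum_{\beta\in\sB}\hat f_\beta\binom k\beta$, where $\binom k\beta=\prod_j\binom{k_j}{\beta_j}$ and $\hat f_\beta$ is the forward difference of order $\beta$ at $0$. We set $\|f\|=\sum_\beta|\hat f_\beta|\binom B\beta$, where $\binom B\beta=\prod_j\binom B{\beta_j}$.

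\begin{proposition}\label{prop-series}
Suppose that
\begin{equation}\label{eq-small}
\frac{\delta}{B}\|f_0\|+\sum_{j=1}^m\|f_j\|\le\frac18 .
\end{equation}
Then $H=e^u$ on $(0,\delta]\times\sB$, where
\begin{equation}\label{eq-u}
u(s,k)=\sum_{i\ge0,\ \beta\in\sB}u_{i,\beta}\,s^i\binom k\beta,\qquad
\sum_{i,\beta}(i+|\beta|)\,|u_{i,\beta}|\,\delta^i\binom B\beta\le\frac B4,
\end{equation}
and $u_{0,0}=0$.
\end{proposition}

Under \eqref{eq-prop}, condition \eqref{eq-small} holds with $\delta$ independent of $V$ and $B=\lceil\delta V\rceil$ (Lemma \ref{lem-scale}). The terms with $i+|\beta|\le d$ are determined by the probabilities of at most $d$ reactions, so the cost of computing them does not grow with $V$.

Put $\nabla_ju(s,k)=u(s,k)-u(s,k-e_j)$. When counts $k$ remain to be fired in time $s$, and $k_j\ge1$, the Markov property gives the conditional propensity of channel $j$ as
\begin{equation}\label{eq-cond}
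a_j(z-\nu k)\frac{p_z(s,k-e_j)}{p_z(s,k)}=\frac{k_j}{s}\,\gamma_j(s,k),\qquad
\gamma_j=(1+f_j)e^{-\nabla_ju}.
\end{equation}
For a homogeneous Poisson bridge it would be $k_j/s$. We shall see that $2/3\le\gamma_j\le3/2$.

\subsection{The Two Steps}\label{sec-steps}

We use a grid $0=s_0<\dots<s_L=T$ that contains $\mathcal T$ and the snapshot times, and is not refined as $V$ grows. The {\em skeleton} of $R$ is the vector of increments
\[
K=(R(s_l)-R(s_{l-1}))_{l=1}^L .
\]
For $k=(k^1,\dots,k^L)$, put $z_l=z_0+\nu(k^1+\dots+k^l)$. Then
\begin{equation}\label{eq-skel}
p(k):=P_{z_0}\{K=k\}=\prod_{l=1}^L p_{z_l}(s_l-s_{l-1},k^l).
\end{equation}
The event $O$ is a system of linear equations for $K$. We write its integer solutions as $k(v)=k^\circ+Gv$, $v\in\integ^D$.

\subsubsection{First step: the skeleton}

The skeleton is drawn by rejection from a proposal with two branches. The main branch covers a set $\sG$ of solutions that contains all those near a least action path. The corresponding region of $\real^D$ is divided into cells $S$, each with a mass $M_S$ and a probability density $g_S$. The total mass is $M_1=\sum_S M_S$.

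The other branch covers all remaining paths. It simulates the network with propensities tilted by $e^{\theta_j(t)}$, for $\theta$ in a finite set $\Theta_0$. The tilted law $P^\theta$ has density $L_\theta$ with respect to $P_{z_0}$. This branch has a mass $M_2$ that is exponentially small compared with $P_{z_0}(O)$. These objects are constructed in B.3 and B.4. Algorithm \ref{alg-end} is repeated until it accepts.

\begin{algorithm}[ht]
\caption{Endpoint Trial}\label{alg-end}
\begin{algorithmic}[1]
\State Choose branch $i\in\{1,2\}$ with probability $M_i/(M_1+M_2)$.
\If{$i=1$}
\State Choose a cell $S$ with probability $M_S/M_1$ and draw $v$ from $g_S$.
\State Accept the skeleton $k=k(\lfloor v\rfloor)$ with probability $p(k)/(M_Sg_S(v))$.
\Else
\State Choose $\theta\in\Theta_0$ uniformly and simulate a path from $P^\theta$.
\State Reject unless the path satisfies $O$ and has $K\notin\sG$.
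\State Accept the path with probability $|\Theta_0|/(M_2\sum_{\theta'\in\Theta_0}L_{\theta'})$.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsubsection{Second step: interpolation}

A path accepted in branch 2 is returned as it is. A skeleton accepted in branch 1 is interpolated on each grid interval by Algorithm \ref{alg-int}, which thins candidate events of rate $2k_j/s$ to the rate \eqref{eq-cond}. In both algorithms, the series \eqref{eq-u} is summed only until the comparison with a uniform random number is settled. No truncation error results.

\begin{algorithm}[ht]
\caption{Exact Interpolation on $[s_{l-1},s_l]$}\label{alg-int}
\begin{algorithmic}[1]
\State Set $z\leftarrow z_l$, $s\leftarrow s_l-s_{l-1}$ and $k\leftarrow k^l$.
\While{$k\ne0$}
\State Draw $U$ uniformly from $(0,1)$ and set $s\leftarrow sU^{1/(2|k|)}$.
\State Choose $j$ with probability $k_j/|k|$.
\State With probability $\gamma_j(s,k)/2$, fire $j$ at time $s_l-s$ and set $k\leftarrow k-e_j$.
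\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec-ex}

All examples have mass action kinetics.

\subsection{Example 1: Pure death}

For $S\to\varnothing$ with $a(z)=cz$, we have $f_1=k/z$ and $f_0=-ck$. Condition \eqref{eq-small} reads $c\delta+B/z\le1/8$. The binomial transition law gives
\[
u(s,k)=\sum_{i=1}^k\log\Bigl(1+\frac iz\Bigr)+k\log\frac{1-e^{-cs}}{cs}.
\]
Hence \eqref{eq-cond} equals $ck/(1-e^{-cs})$, in agreement with the formula in \cite{RY}.

\subsection{Example 2: $S_1\longleftrightarrow S_2,\quad S_1+S_2\longleftrightarrow S_3$}

This is the nonlinear example of \cite{RY}, with $S_3$ observed once. The vector $w=(1,1,2)$ is conserved, so Assumption \ref{ass-growth} holds. The strictly feasible data are those with $x_0>0$ and $0<2\zeta_1<w\cdot x_0$. Thus Theorem \ref{thm-main} applies to every observed concentration strictly between the two extremes allowed by conservation.

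\subsection{Example 3: Open networks with several snapshots}

Consider the gene expression model $\varnothing\longleftrightarrow S_1$, $S_1\to S_1+S_2$, $S_2\to\varnothing$, or the Lotka--Volterra model $S_1\to2S_1$, $S_1+S_2\to2S_2$, $S_2\to\varnothing$. Both satisfy Assumption \ref{ass-growth} with $w=(1,1)$. Both satisfy the second alternative of Assumption \ref{ass-snap}, whichever species is observed. All positive data are strictly feasible, for any fixed number of snapshots.

\subsection{Example 4: A growing population that emits photons}\label{sec-yule}

Let $S_1\to2S_1$ and $S_1\to S_1+S_2$ both have propensity $z_1$, and observe the photon count $S_2$ at time $T$. Theorem \ref{thm-main} applies when the initial population and the observed increment are of order $V$. Appendix A shows that Poisson targeting has no polynomial rate of convergence in this example.

\section{Conclusion}\label{sec-concl}

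The weight in the targeting identity can be removed without raising the order of the cost per particle, and the rarity of the observation does not affect that order. The result is a complexity bound in $V$ for a fixed network. Its constants come partly from compactness arguments, and they can grow rapidly with $m$ and with the number of grid intervals. We have not implemented the algorithm and make no claim about its speed at moderate $V$ or in finite precision. The interpolation step, on the other hand, needs only the explicit condition \eqref{eq-small}.

The identity \eqref{eq-RY} requires neither the scaling \eqref{eq-prop} nor strict feasibility, whereas our cost bound uses both. Uniform bounds for reactants that start at zero or in low copy number remain open, as does the case of several snapshots without Assumption \ref{ass-snap}.

\section*{Appendix A: Slow convergence of Poisson targeting}

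Consider the network of Section \ref{sec-yule}, with a fixed initial population $n_0\ge1$ and an observed increment $q\ge0$. Poisson targeting, without resampling, uses positive piecewise constant intensities $\lambda_1,\lambda_2$. It draws a Poisson number $K'$ of births with mean $\bar\lambda=\int_0^T\lambda_1\,dt$, and takes $q$ emissions. The firing times of channel $j$ are independent with density proportional to $\lambda_j$. The weight $W$ is a constant multiple of
\[
\prod_{\text{firings }(t,j)}\frac{a_j(\tilde Z(t-))}{\lambda_j(t)}\,
\exp\Bigl(-\int_0^Ta_0(\tilde Z)\,dt\Bigr),\qquad \tilde Z=z_0+\nu I .
\]
We normalize so that $\E_0[W]=1$. By \eqref{eq-RY},
\[
\pi_i:=P\{Z_1(T)=n_0+i\mid O\}=\E_0[W;\,K'=i].
\]
Let $\hat\pi_i$ be the self-normalized estimate from $N_s$ independent particles.

\begin{proposition}\label{prop-slow}
For every choice of $\lambda_1,\lambda_2$ and every $p>1$, $\E_0[W^p]=\infty$. For each $i\ge0$ there is $C$ such that, for all large $N_s$,
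\[
\E_0[\hat\pi_i]-\pi_i\ge N_s^{-C/\log\log N_s}.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $n_0,q,T,\lambda$ and $i$. The number of births is negative binomial, so it equals $k$ with probability at least $e^{-n_0T}(1-e^{-T})^k$. Given such a birth history, the number of emissions is Poisson with mean between $n_0T$ and $(n_0+k)T$. Therefore
\[
\pi_k\ge e^{-C(k+1)},\qquad\text{while}\qquad P_0\{K'\ge k\}\le\bar\lambda^k/k!.
\]
By H\"older's inequality, $\E_0[W^p]\ge\pi_k^p/P_0\{K'=k\}^{p-1}$, which tends to infinity with $k$.

Now take $k=\lceil3\log N_s/\log\log N_s\rceil$. For large $N_s$ we have $k>i$ and $P_0\{K'\ge k\}\le N_s^{-2}$. Let $A$ and $A'$ be the sample means of $W1_{\{K'=i\}}$ and $W1_{\{K'<k\}}$. With $0/0=0$, the ratio $A/A'$ lies in $[0,1]$, and it equals $\hat\pi_i$ outside an event of probability at most $1/N_s$.

We have $\E_0[A]=\pi_i$ and $\E_0[A']\le1-\pi_k$. Since $W$ is bounded on $\{K'=i\}$, also $\E_0[A^2]\le\pi_i^2(1+C/N_s)$. The Cauchy--Schwarz and H\"older inequalities give
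\[
\E_0\Bigl[\frac A{A'}\Bigr]\ge\frac{(\E_0\sqrt A)^2}{\E_0[A']}
\ge\frac{(\E_0[A])^3}{\E_0[A^2]\,\E_0[A']}\ge\frac{\pi_i}{(1+C/N_s)(1-\pi_k)} .
\]
Hence $\E_0[\hat\pi_i]-\pi_i\ge\pi_i\pi_k-O(1/N_s)$, and the lower bound on $\pi_k$ finishes the proof.
\end{proof}

\section*{Appendix B: Analysis of the Exact Targeting Algorithm}

\subsection*{B.1: The series and the interpolation step}

\begin{proof}[Proof of Proposition \ref{prop-series}]
The backward equation is
\[
\partial_sp_z(s,k)=\sum_{j:\,k_j\ge1}a_j(z-\nu k)\,p_z(s,k-e_j)-a_0(z-\nu k)\,p_z(s,k),
\]
with $p_z(0,k)=1_{\{k=0\}}$. This finite linear system has a unique solution. For $s>0$, substitution of \eqref{eq-H} turns it into
\begin{equation}\label{eq-back}
s\,\partial_sH+|k|H=sf_0H+\sum_jk_j(1+f_j)H(s,k-e_j).
\end{equation}
Put $F_j(\xi)=f_je^{-\xi}+e^{-\xi}-1+\xi$. For $H=e^u$, equation \eqref{eq-back} is equivalent to
\begin{equation}\label{eq-log}
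s\,\partial_su+\sum_jk_j\nabla_ju=sf_0+\sum_jk_jF_j(\nabla_ju).
\end{equation}
Terms with $k_j=0$ are omitted. It suffices to find a solution of the form \eqref{eq-u} with $u_{0,0}=0$, because the right side of \eqref{eq-H} then also has the correct value at $s=0$.

Take disjoint sets $E_1,\dots,E_m$ of size $B$ and a variable $\chi_h\in\{0,1\}$ for each $h$ in their union $E$. Consider the series
\[
f=\sum_{i\ge0,\ S\subset E}f_{i,S}\,s^i\chi_S,\qquad \chi_S=\prod_{h\in S}\chi_h,\qquad
\|f\|=\sum_{i,S}|f_{i,S}|\delta^i<\infty .
\]
Since $\chi_S\chi_{S'}=\chi_{S\cup S'}$, they form a commutative Banach algebra. Call $f$ symmetric if it is invariant under permutations within each $E_j$. The symmetric elements are functions of $s$ and of $k_j=\sum_{h\in E_j}\chi_h$. The function $\binom k\beta$ is the sum of the $\binom B\beta$ monomials with $|S\cap E_j|=\beta_j$ for all $j$. So the norm extends that of Section \ref{sec-short}.

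Let $\partial_hf=f|_{\chi_h=1}-f|_{\chi_h=0}$ and $\sE=s\,\partial_s+\sum_h\chi_h\partial_h$. The operator $\sE$ multiplies $s^i\chi_S$ by $i+|S|$, so $\sE^{-1}$ is defined on elements without constant term. Let $\psi$ be a symmetric element of this kind, and let $u=\sE^{-1}\psi$. Then
\begin{equation}\label{eq-gain}
\sum_{h\in E}\|\partial_hu\|=\sum_{i,S}|S|\,|u_{i,S}|\,\delta^i\le\|\psi\|,
\qquad \|\partial_hu\|\le\frac{\|\psi\|}{B}.
\end{equation}
The second bound holds because $\|\partial_hu\|$ is constant on each $E_j$. On the closed ball $\|\psi\|\le B/4$ of such elements, define
\[
\Psi(\psi)=sf_0+\sum_j\sum_{h\in E_j}\chi_hF_j(\partial_h\sE^{-1}\psi).
\]
This is again symmetric and has no constant term. On elements of norm at most $1/4$, the map $F_j$ has Lipschitz constant at most
\[
\|f_j\|e^{1/4}+e^{1/4}-1\le\tfrac98e^{1/4}-1<\tfrac12 .
\]
By \eqref{eq-gain}, $\Psi$ has Lipschitz constant at most $1/2$. By \eqref{eq-small}, $\|\Psi(0)\|\le B/8$. Thus $\Psi$ maps the ball into itself and has a fixed point $\psi=\sE u$.

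If $h\in E_j$ and $\chi_h=1$, then $\partial_hu=\nabla_ju$. The fixed point equation is therefore \eqref{eq-log}, and $\|\psi\|\le B/4$ is the bound in \eqref{eq-u}.
\end{proof}

The norm dominates the supremum norm. So $|f_j|\le1/8$ and, by \eqref{eq-gain}, $|\nabla_ju|\le1/4$. This gives $2/3\le\gamma_j\le3/2$. Let $u_d$ be the sum of the terms of $u$ with $i+|\beta|\le d$.

\begin{lemma}\label{lem-trunc}
Assume \eqref{eq-small}, $s\le\delta/2$ and $\max_jk_j\le B/2$. Then
\[
|u-u_d|\le B2^{-d},\qquad |\nabla_j(u-u_d)|\le2^{-d}\quad\text{if }k_j\ge1 .
\]
The value $u_d(s,k)$ can be computed with $O((d+1)^{2m+2})$ operations and evaluations of propensities.
\end{lemma}

\begin{proof}
We have $\binom k\beta\le2^{-|\beta|}\binom B\beta$. If $k_j,\beta_j\ge1$, then also
\[
\binom{k_j}{\beta_j}-\binom{k_j-1}{\beta_j}=\binom{k_j-1}{\beta_j-1}
\le2^{1-\beta_j}\frac{\beta_j}{B}\binom B{\beta_j}.
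\]
Both estimates now follow from \eqref{eq-u}.

By \eqref{eq-back}, the Taylor coefficients of $H=\sum_iH_i(k)s^i$ satisfy
\[
(i+|k|)H_i(k)=f_0(k)H_{i-1}(k)+\sum_jk_j(1+f_j(k))H_i(k-e_j),
\]
with $H_0(0)=1$ and $H_{-1}=0$. Solve this for $i\le d$ and $k\in\sB$ with $|k|\le d$. For each such $k$, take the logarithm of the power series up to order $d$. Forward differences in $k$ then give all $u_{i,\beta}$ with $i+|\beta|\le d$, within the stated cost.
\end{proof}

We use the series method in the following form. Suppose that $|\xi-\xi_d|\le A2^{-d}$, where $A\ge1$ and the cost of $\xi_d$ is polynomial in $d$. To decide whether $\log U\le\xi$ for a uniform $U$, increase $d$ until $|\log U-\xi_d|>A2^{-d}$. The density of $\log U$ is at most $1$, so stage $d$ fails to decide with probability at most $4A2^{-d}$. The decision is exact, and its expected cost is polynomial in $1+\log A$.

\begin{proposition}\label{prop-int}
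Under the hypotheses of Lemma \ref{lem-trunc}, Algorithm \ref{alg-int} samples the network started at $z-\nu k$ and conditioned on $R(s)=k$. Its expected cost is $O(1+|k|)$.
\end{proposition}

\begin{proof}
At total rate $2|k|/s$, the probability of no candidate while the remaining time falls from $s$ to $s'$ is $(s'/s)^{2|k|}$. So the algorithm generates candidates of type $j$ at rate $2k_j/s$, and thinning gives the rates \eqref{eq-cond}. Given the past, each candidate is accepted with probability at least $1/3$. By the second estimate of Lemma \ref{lem-trunc} and the series method, each decision has bounded expected cost.
\end{proof}

\begin{lemma}\label{lem-scale}
Assume \eqref{eq-prop}, and let $\sX\subset(0,\infty)^n$ be a compact box. There is $\delta\in(0,1)$ such that the following hold for large $V$, with $B=\lceil\delta V\rceil$.
\begin{enumerate}
\item[(i)] Every state $z\in V\sX$ satisfies the hypotheses of Proposition \ref{prop-series}.
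\item[(ii)] For each fixed $s\in(0,\delta/2]$ there are smooth functions $\Phi^V_s$ on $\operatorname{int}\sX\times(0,\delta/2)^m$ with
\[
-\log p_z(s,k)=V\Phi_s^V(z/V,k/V)+\tfrac m2\log V+O(1).
\]
On each compact subset of this domain, the error term and each derivative of $\Phi_s^V$ are bounded uniformly in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are a complex neighborhood $\sN$ of $\sX$ and a radius $\rho>0$ such that, for large $V$, the functions
\[
\frac{\alpha_j^V(x-\nu\kappa)}{\alpha_j^V(x)}-1,\qquad
\sum_j\bigl(\alpha_j^V(x)-\alpha^V_j(x-\nu\kappa)\bigr)
\]
are holomorphic and uniformly bounded for $x\in\sN$ and $\max_j|\kappa_j|<\rho$. They vanish at $\kappa=0$, and their Taylor coefficients of order $\beta$ in $\kappa$ are $O(\rho^{-|\beta|})$. Substitute $\kappa_j=k_j/V$, an element of norm $B/V\le2\delta$. For $\delta\le\rho/4$ this gives $\|f_j\|\le C\delta$ and $\|f_0\|\le C\delta V$, with $C$ independent of $\delta$. So a small $\delta$ gives \eqref{eq-small} for all $z\in V\sN$. It also gives $z-\nu k\ge0$ for $z\in V\sX$ and $k\in\sB$. This proves (i).

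The contraction argument applies to all complex $z\in V\sN$. Its iterates are holomorphic in $z$ and converge uniformly, so each $u_{i,\beta}$ is holomorphic in $z$. Take $d=\lceil\log_2V\rceil$, which is at most $B/4$ for large $V$, and regard $u_d$ as a polynomial in $k$. For complex $|k_j|\le B/2$ and $0\le q\le d$ we have $|k_j-q|\le B-q$. Hence $|\binom k\beta|\le\binom B\beta$ when $|\beta|\le d$, and $|u_d|\le B/4\le V$.

It follows that $V^{-1}u_d$, as a function of $(x,\kappa)=(z/V,k/V)$, is holomorphic and bounded by $1$ for $x\in\sN$ and $\max_j|\kappa_j|<\delta/2$. Cauchy's estimates bound its derivatives on compact subsets. Define
\[
\Phi_s^V(x,\kappa)=\sum_j\Bigl(\kappa_j\log\frac{\kappa_j}{s\alpha_j^V(x)}-\kappa_j+s\alpha_j^V(x)\Bigr)-V^{-1}u_d .
\]
At integer points $|u-u_d|\le1$ by Lemma \ref{lem-trunc}. Part (ii) follows from \eqref{eq-H} and Stirling's formula.
\end{proof}

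\subsection*{B.2: Least action paths}

From here to the end of B.4 we fix a strictly feasible $\omega=(x_0,\zeta_1,\dots,\zeta_{T_s})$. A {\em flux path} is a nondecreasing function $r:[0,T]\to\real^m$ with $r(0)=0$ and $x:=x_0+\nu r\ge0$. For $b,a\ge0$ let
\begin{equation}\label{eq-ell}
\ell(b,a)=\sup_{\vartheta\in\real}\{\vartheta b-(e^\vartheta-1)a\}=b\log(b/a)-b+a,
\end{equation}
so that $\ell(0,a)=a$, and $\ell(b,0)=\infty$ for $b>0$. For $\tau\in[0,T]$, the action of an absolutely continuous flux path is
\[
\sA(r,\tau)=\sum_j\int_0^T\ell\bigl(\dot r_j,1_{\{t<\tau\}}\alpha_j(x)\bigr)\,dt .
\]
Other flux paths have infinite action. We write $\sA(r)=\sA(r,T)$.

Let $\Theta$ be the countable set of $\mathbb Q^m$-valued functions that are constant on the left-open cells of some dyadic partition of $(0,T]$. For $\theta\in\Theta$ put
\[
J_\theta(r,\tau)=\int_0^T\theta\cdot dr-\sum_j\int_0^\tau(e^{\theta_j}-1)\alpha_j(x)\,dt .
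\]
The first integral means the finite sum of the values of $\theta$ times the increments of $r$ over the cells. By dominated convergence, $J_\theta$ is continuous along sequences in which $\tau$ converges and $r$ converges pointwise.

\begin{lemma}\label{lem-action}
We have $\sA=\sup_{\theta\in\Theta}J_\theta$. For each $A<\infty$, the flux paths with $\sA(r,\tau)\le A$ for some $\tau$ are uniformly bounded and equicontinuous.
\end{lemma}

\begin{proof}
The inequality $J_\theta\le\sA$ follows from \eqref{eq-ell}. Conversely, suppose $A=\sup_\theta J_\theta(r,\tau)$ is finite. Let $\theta$ equal $\vartheta e_j$, with $\vartheta>0$ rational, on a union of dyadic cells of total length $h$, and let it vanish elsewhere. The increments of $r_j$ over these cells then sum to at most
\begin{equation}\label{eq-mod}
(A+Ce^\vartheta h)/\vartheta,
\end{equation}
where $C$ bounds $\alpha_j(x)$. Since $\vartheta$ is arbitrary and $r_j$ is monotone, $r_j$ is absolutely continuous. The supremum of $J_\theta$ for a fixed partition is the action integral with both arguments of $\ell$ replaced by their cell averages. These averages converge almost everywhere under refinement, and $\ell$ is nonnegative and lower semicontinuous. Fatou's lemma gives $\sA(r,\tau)\le A$.

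Now let $\sA(r,\tau)\le A$. Letting $V\to\infty$ in Assumption \ref{ass-growth} gives $\sum_j(e^{w\cdot\nu_j}-1)\alpha_j(x)\le C(1+w\cdot x)$. Using \eqref{eq-ell} with $\vartheta=w\cdot\nu_j$, we obtain
\[
w\cdot x(t)\le w\cdot x_0+A+C\int_0^t(1+w\cdot x)\,dt' .
\]
Gronwall's inequality bounds $x$, and hence $\alpha_j(x)$, in terms of $A$. By \eqref{eq-ell}, the increment of $r_j$ over any interval of length $h$ is then at most \eqref{eq-mod}, with a uniform $C$.
\end{proof}

Let $\sC$ be the set of flux paths for which $x(t_l)$ has observed part $\zeta_l$ for every $l\ge1$. The piecewise linear path $\bar r$ through the points $\bar r_l$ lies in $\sC$ and has finite action. By Lemma \ref{lem-action} and the Arzel\`a--Ascoli theorem, $\sA$ attains its minimum $A^*$ on $\sC$, and the set $\sM$ of minimizers is compact in the uniform norm.

\begin{lemma}\label{lem-interior}
If $r\in\sM$, then $x(t)>0$ for all $t\in[0,T]$, and every $r_j$ is strictly increasing.
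\end{lemma}

\begin{proof}
For a constant $\bar x>0$ and $\varrho_i=\sum_j\sigma_{ij}\dot r_j$, we can write
\begin{equation}\label{eq-split}
\sA(r)=\sum_j\int\dot r_j\log\dot r_j+\sum_i\int\varrho_i\log\frac{\bar x}{x_i}
+\sum_j\int\bigl(\dot r_j\,b_j(x)+\alpha_j(x)\bigr).
\end{equation}
Here $b_j=-1-\log c_j-\sum_i\sigma_{ij}\log\bar x$ is smooth on $[0,\infty)^n$, and $0\cdot\infty=0$. Each integral is bounded below, so each is finite.

Suppose that some $x_i$ has a first zero $\tau$. We claim that there is no absolutely continuous $r^1\in\sC$ such that
\begin{equation}\label{eq-compet}
x_i^1(\tau)>0,\qquad \dot r^1_j\le\dot r_j+C1_{\sJ}\quad\text{for all }j,
\end{equation}
where $x^1=x_0+\nu r^1$ and $\sJ$ is a compact interval on which $x>0$.

Given such an $r^1$, consider $r^h=(1-h)r+hr^1\in\sC$ for small $h>0$. Choose $\bar x$ above all components of $x$ and $x^1$. The first sum in \eqref{eq-split} is convex, and it is finite at $r^1$ by \eqref{eq-compet}. So it increases by at most $O(h)$ when $r$ is replaced by $r^h$. The third sum changes by $O(h)$. For the second sum we use $\varrho^h\le\varrho+Ch1_{\sJ}$ and $x^h\ge(1-h)(x+hx^1)$. Choose $\tau_0<\tau$ and $c>0$ with $x_i^1\ge c$ on $[\tau_0,\tau]$. We obtain
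\[
\sA(r^h)-\sA(r)\le O(h)-\int_{\tau_0}^\tau\varrho_i\log\Bigl(1+\frac{ch}{x_i}\Bigr)dt .
\]
Since $\sigma_{ij}\ge-\nu_{ij}$, we have $\varrho_i\ge-\dot x_i$. The last integral is therefore at least
\[
\int_0^{x_i(\tau_0)}\log\Bigl(1+\frac{ch}{\xi}\Bigr)d\xi\ge ch\log\frac{x_i(\tau_0)}{ch}.
\]
For small $h$ this contradicts minimality, and the claim follows.

Put $\varphi(t)=\min(t/t_*,1)$, with $t_*>0$ small. If $T_s=1$, then $r^1=\varphi\,\bar r_1$ has $x^1>0$ throughout and satisfies \eqref{eq-compet} with $\sJ=[0,t_*]$. So $x$ has no zero.

Under the second alternative of Assumption \ref{ass-snap}, the path $r^1=r+\varphi\kappa$ shows in the same way that no hidden species vanishes. Hence $x(t_l)>0$ for all $l$. If an observed species had a first zero in $(t_{l-1},t_l)$, we could take
\[
r^1(t)=r(t_{l-1})+\varphi(t-t_{l-1})\,(r(t_l)-r(t_{l-1}))
\]
on that interval and $r^1=r$ elsewhere. This satisfies \eqref{eq-compet} with $\sJ=[t_{l-1},t_{l-1}+t_*]$. So again $x$ has no zero.

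Finally, replace $r$ by $(1-h)r+h\bar r$. Since $x$ is bounded away from zero, the last two sums in \eqref{eq-split} change by $O(h)$. The first changes by at most
\[
O(h)-h\log(1/h)\sum_j\int_{\{\dot r_j=0\}}\dot{\bar r}_j\,dt .
\]
Since $\dot{\bar r}>0$, minimality forces $\dot r_j>0$ almost everywhere.
\end{proof}

We can now choose the grid. By Lemma \ref{lem-interior} and the compactness of $\sM$, there is a compact box $\sX\subset(0,\infty)^n$ whose interior contains $x(t)$ for all $r\in\sM$ and all $t$. Take $\delta$ from Lemma \ref{lem-scale}. Choose a grid that contains $\mathcal T$ and the snapshot times, has $L>T_s$, and has mesh at most $\delta/2$. By equicontinuity, we may make it so fine that all components of all increments of minimizers are less than $\delta/2$. The skeletons of the minimizers then form a compact subset of the open polytope
\[
\mathcal D=\bigl\{\kappa\in(0,\delta/2)^{mL}:\ x_0+\nu(\kappa^1+\dots+\kappa^l)\in\operatorname{int}\sX\ \text{ for all }l\bigr\}.
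\]
Fix an open polytope $\sU$ that contains them and has closure in $\mathcal D$.

The equations that $O$ imposes on $K$ have a fixed integer matrix. Let the columns of $G$ be a basis of its integer kernel, which has rank $D\ge m(L-T_s)\ge1$. The integer image is a free abelian group, so the matrix has a linear right inverse on it. For every instance the equations have an integer solution. This right inverse thus gives a solution $k^\circ$ with $|k^\circ|=O(V)$, at cost $O(1)$.

\subsection*{B.3: Construction of the tilted branch}

Call an instance {\em close} if $V\ge V_0$ and $|(z_0,\bar y)/V-\omega|<1/V_0$. The constant $V_0$ will be increased finitely many times.

\begin{lemma}\label{lem-jumps}
The network does not explode. If $|z|=O(V)$, then $\E_z|R(T)|=O(V)$.
\end{lemma}

\begin{proof}
Let $q\ge1$ be an integer that bounds the reaction orders, and put $\psi(z)=qV+w\cdot z$. Since $q/\psi\le1$, convexity of the exponential and Assumption \ref{ass-growth} give
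\[
\begin{aligned}
\sum_ja_j(z)\bigl(\psi(z+\nu_j)^q-\psi(z)^q\bigr)
&\le\psi^q\sum_ja_j\,(e^{q\,w\cdot\nu_j/\psi}-1)\\
&\le q\psi^{q-1}\sum_ja_j\,(e^{w\cdot\nu_j}-1)\le Cq\psi^q .
\end{aligned}
\]
Apply Dynkin's formula up to the exit times of the finite sublevel sets of $\psi$. This gives nonexplosion and $\E_z[\psi(Z(t))^q]\le e^{Cqt}\psi(z)^q$. It remains to use $a_0\le CV(\psi/V)^q$ and $\E_z|R(T)|=\int_0^T\E_z[a_0(Z(t))]\,dt$.
\end{proof}

\begin{lemma}\label{lem-lower}
For each $\eta>0$, there is $V_0$ such that close instances satisfy $P_{z_0}(O)\ge e^{-V(A^*+\eta)}$.
\end{lemma}

\begin{proof}
Fix $r\in\sM$ and a partition that refines the grid. Consider a cell $[t,t+s]$, with increment $\kappa=r(t+s)-r(t)>0$. Let $\underline\alpha_j$ and $\overline\alpha_j$ be the minimum and maximum of $\alpha_j$ on $\{x(t)+\nu\kappa':0\le\kappa'\le\kappa\}$. For a fine partition these sets lie in $\sX$.

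Take any sequence of instances with $V\to\infty$ and $(z_0,\bar y)/V\to\omega$. The increments $V\kappa$ satisfy the observation equations up to $o(V)$, so they are within $o(V)$ of a real solution. The integer solutions form a translate of a fixed full lattice in the space of real solutions. Hence there are integer increments $k=V\kappa+o(V)$ that imply $O$.

On each cell, sum over the orders in which these $|k|$ reactions can fire. Given the earlier increments, the probability of the increment $k$ is at least
\[
\prod_j\frac{\bigl(sV(\underline\alpha_j-o(1))\bigr)^{k_j}}{k_j!}\,e^{-sV(\overline\alpha_j+o(1))}.
\]
Stirling's formula gives
\[
\limsup\frac{-\log P_{z_0}(O)}V\le\sum_{\text{cells}}\sum_j
\Bigl(\kappa_j\log\frac{\kappa_j}s-\kappa_j-\kappa_j\log\underline\alpha_j+s\overline\alpha_j\Bigr).
\]
By Jensen's inequality, $\kappa_j\log(\kappa_j/s)\le\int_t^{t+s}\dot r_j\log\dot r_j$. The functions $\alpha_j$ and $\log\alpha_j$ are uniformly continuous on $\sX$. So the right side is at most $A^*+\eta/2$ for a fine enough partition. The sequence of instances was arbitrary, and the lemma follows.
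\end{proof}

By Lemma \ref{lem-action}, there is an integer $C_0$ such that $\sA(r,\tau)\le A^*$ implies $|r(T)|<C_0$. For a path of the network, let $\tau$ be the first time at which $|R|=C_0V$, or $T$ if there is none. For $\theta\in\Theta$, let $P^\theta$ be the law of the process started at $z_0$ with propensities $e^{\theta_j(t)}a_j$ up to $\tau$ and $a_j$ afterwards. The rates and the number of jumps are bounded up to $\tau$. Girsanov's formula \cite{Bremaud} therefore gives $dP^\theta=L_\theta\,dP_{z_0}$, with
\[
\log L_\theta=\int_{(0,\tau]}\theta\cdot dR-\sum_j\int_0^\tau(e^{\theta_j}-1)a_j(Z)\,dt .
\]

\begin{lemma}\label{lem-cover}
There are $\eta>0$, a finite nonempty set $\Theta_0\subset\Theta$ and $V_0$ such that, for close instances,
\[
\max_{\theta\in\Theta_0}L_\theta\ge e^{V(A^*+2\eta)}\qquad\text{on }O\cap\{K\notin V\sU\}.
\]
\end{lemma}

\begin{proof}
Enumerate $\Theta$ as $\theta^1,\theta^2,\dots$, and suppose the lemma fails. For each $N$ there is then an instance with $V\ge N$ and data within $1/N$ of $\omega$, and a path in $O\cap\{K\notin V\sU\}$ with
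\[
V^{-1}\log L_{\theta^i}<A^*+2/N\qquad\text{for all }i\le N .
\]
The functions $R(\cdot\wedge\tau)/V$ are monotone and bounded. By Helly's selection theorem, a subsequence converges at every point to a flux path $r$. We may also assume that the times $\tau$ converge to some $\tau_\infty$. For each $\theta$, $V^{-1}\log L_\theta$ tends to $J_\theta(r,\tau_\infty)$ along this subsequence. Lemma \ref{lem-action} gives $\sA(r,\tau_\infty)\le A^*$.

Hence $|r(T)|<C_0$, and so $\tau=T$ for all large $N$ in the subsequence. It follows that $r\in\sC$ and $\sA(r)\le A^*$, that is, $r\in\sM$. Then $K/V$ converges to a point of the open set $\sU$, a contradiction.
\end{proof}

We set $M_2=|\Theta_0|e^{-V(A^*+2\eta)}$ and apply Lemma \ref{lem-lower} with this $\eta$.

\begin{proposition}\label{prop-tail}
For a close instance, let $\sG$ be a set of solutions of the observation equations that contains all integer solutions in $V\sU$. Branch 2 of Algorithm \ref{alg-end} produces and accepts a path in a measurable set $\mathcal H$ with probability
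\[
P_{z_0}\{R\in\mathcal H,\ O,\ K\notin\sG\}/M_2 .
\]
Apart from one test of membership in $\sG$, its expected cost is $O(V)$. Moreover, $M_2\le|\Theta_0|e^{-\eta V}P_{z_0}(O)$.
\end{proposition}

\begin{proof}
The acceptance probability is at most $1$ by Lemma \ref{lem-cover}. The proposal has density $|\Theta_0|^{-1}\sum_\theta L_\theta$ with respect to $P_{z_0}$. The product of the two is $1/M_2$ on $O\cap\{K\notin\sG\}$, and it is zero elsewhere. The simulation and the values $L_\theta$ cost $O(1)$ per jump. There are at most $C_0V$ jumps up to $\tau$, and $O(V)$ on average afterwards by Lemma \ref{lem-jumps}. The bound on $M_2$ follows from Lemma \ref{lem-lower}.
\end{proof}

\subsection*{B.4: Construction of the main branch}

The distribution of the skeleton may have several modes, or a degenerate set of them. We avoid locating them by working with level sets of polynomial approximations to $\log p$.

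Fix an integer $q\ge2D/\epsilon$ and put $\Lambda=q\lceil V^{1-\epsilon/(2D)}\rceil$. Tile $\real^D$ by the translates of $[0,\Lambda)^D$ by $\Lambda\integ^D$. Keep the cubes $Q$ that meet the polytope $\{v\in\real^D:k(v)\in V\sU\}$. This polytope lies in a ball of radius $O(V)$ about the origin. So there are $O(V^{\epsilon/2})$ such cubes, and they are found at cost $O(V^{\epsilon/2})$. Define
\[
\sG=\{k(v):\ v\in\integ^D\text{ lies in a kept cube}\}.
\]
This set satisfies the hypothesis of Proposition \ref{prop-tail}. It is nonempty for large $V_0$, since then $P_{z_0}\{O,\,K\notin\sG\}\le M_2<P_{z_0}(O)$.

We have $\Lambda=o(V)$ and $\overline\sU\subset\mathcal D$. Hence, for large $V_0$ and $v$ in the closure of a kept cube, all pairs $(z_l/V,k^l/V)$ stay in a fixed compact subset of $\operatorname{int}\sX\times(0,\delta/2)^m$. All results of B.1 therefore apply to the factors in \eqref{eq-skel}.

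\begin{lemma}\label{lem-poly}
For close instances one can compute, at total cost $O(V^\epsilon)$, polynomials $F_Q$ of degree at most $q$ in each variable such that, for a constant $C_1$,
\[
\bigl|F_Q(v)+\log p(k(\lfloor v\rfloor))\bigr|\le C_1\qquad\text{for all kept $Q$ and all }v\in Q .
\]
\end{lemma}

\begin{proof}
By \eqref{eq-skel} and Lemma \ref{lem-scale}, $-\log p(k(v))=F(v)+O(1)$ at the integer points of $\overline Q$. Here $F$ is smooth, and its derivatives of order $i\ge1$ are $O(V^{1-i})$. On $\overline Q$, the function $F$ differs from a Taylor polynomial of degree $q-1$ by $O(V^{1-q}\Lambda^q)=O(1)$.

Compute $-\log p(k(v))$ to within $1$ at the $(q+1)^D$ equally spaced nodes of $\overline Q$, which are integer points. By Lemma \ref{lem-trunc} this costs a power of $\log V$. Let $F_Q$ be the tensor product interpolant of these values. Interpolation reproduces the Taylor polynomial, and its operator norm in the supremum norm depends only on $q$ and $D$. So $F_Q-F=O(1)$ on $Q$. Finally, $F(v)-F(\lfloor v\rfloor)=O(1)$ because the gradient of $F$ is bounded.
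\end{proof}

Put $F_*=\min_Q\inf_QF_Q$ and $N=\lceil(D+1)\log_2V\rceil$. Split each kept cube into the layers
\[
Q_i=\{v\in Q:\ \min(\lfloor F_Q(v)-F_*\rfloor,N)=i\},\qquad 0\le i\le N .
\]
We use the Tarski--Seidenberg theorem \cite{BPR}: a set defined by a first order formula over the ordered field $\real$ is a finite Boolean combination of polynomial inequalities. Treating coefficients and thresholds as extra variables, we will need only finitely many formulas for all cubes and all instances. In particular, after scaling to the unit cube, $\inf_QF_Q$ is computed at cost $O(1)$.

\begin{lemma}\label{lem-cells}
Up to a null set, each layer is a disjoint union of cells $S$, indexed by some of the vectors $\iota\in\{0,\dots,N\}^D$. The cell with index $\iota$ carries a probability density $g_S$ such that, on $S$,
\[
g_S\ge\Lambda^{-D}2^{|\iota|},\qquad\text{and}\qquad
g_S\le\Lambda^{-D}2^{|\iota|+D}\quad\text{if }\max_h\iota_h<N .
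\]
Deciding whether an index occurs, sampling from $g_S$, and evaluating $g_S$ each cost $O(1)$.
\end{lemma}

\begin{proof}
Scale $Q$ to $[0,1)^D$. Let $\mathcal L_j=(2^{-j-1},2^{-j}]$ for $j<N$, and $\mathcal L_N=(0,2^{-N}]$. Given $\iota$, let $S^D$ be the layer. For $h=D,\dots,1$, let $S^{h-1}$ be the set of points of $\real^{h-1}$ over which the one-dimensional section of $S^h$ has length in $\mathcal L_{\iota_h}$. The index occurs if $S^0$ is nonempty. Its cell consists of the $v$ with $(v_1,\dots,v_h)\in S^h$ for all $h$.

A point of the layer determines $\iota_D,\iota_{D-1},\dots,\iota_1$ in turn, unless it meets a section of length zero. By Fubini's theorem the exceptional points form a null set. To sample a cell, draw $v_1,\dots,v_D$ in turn, with $v_h$ uniform on the section of $S^h$ over $(v_1,\dots,v_{h-1})$. The density is the reciprocal of the product of the section lengths, which gives both bounds.

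If $S^h$ is given by a fixed formula, its sections are unions of a bounded number of intervals. Their endpoints are roots of polynomials of bounded degree. The condition that their total length lies between two thresholds is then a first order formula, so $S^{h-1}$ is also given by a fixed formula. This proves the statements on cost.
\end{proof}

To a cell with index $\iota$ in the layer $Q_i$, we assign the mass
\[
M_S=e^{C_1-F_*-i}\Lambda^D2^{-|\iota|}.
\]

\begin{proposition}\label{prop-mainbranch}
For close instances, branch 1 of Algorithm \ref{alg-end} produces and accepts each $k\in\sG$ with probability $p(k)/M_1$, and $M_1\le CP_{z_0}(O)$. The preparation costs $O(V^\epsilon)$, and one use of the branch has expected cost $O(V^\epsilon)$.
\end{proposition}

\begin{proof}
Write $\tilde p(v)=p(k(\lfloor v\rfloor))$. By Lemmas \ref{lem-poly} and \ref{lem-cells},
\[
\tilde p(v)\le e^{C_1-F_*-i}\le M_Sg_S(v)\qquad\text{for }v\in S .
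\]
So the acceptance probability is at most $1$. The accepted $v$ has subprobability density $\tilde p/M_1$ almost everywhere on the kept cubes. Integration over a unit cube gives the first claim.

If $i<N$ and $\max_h\iota_h<N$, then $M_Sg_S\le2^De^{2C_1+1}\tilde p$ on $S$. Integrating and summing, we see that these cells have total mass at most $2^De^{2C_1+1}P_{z_0}(O)$. Every other cell has mass at most $e^{C_1-F_*}\Lambda^D2^{-N}$. The kept cubes have total volume $O(V^D)$, so these other cells have total mass at most
\[
Ce^{-F_*}V^D(N+1)^{D+1}2^{-N}=O(e^{-F_*}).
\]
By Lemma \ref{lem-poly}, $e^{-F_*}\le e^{C_1}\max_{k\in\sG}p(k)\le e^{C_1}P_{z_0}(O)$. This proves the bound on $M_1$.

There are $O(V^{\epsilon/2}(N+1)^{D+1})=O(V^\epsilon)$ possible cells, which bounds the cost of listing them and of choosing one. Truncating the $L$ series at degree $d$ gives $\log p(k)$ to within $LB2^{-d}$. By the series method, the expected cost of the acceptance test is at most a power of $\log V$.
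\end{proof}

\subsection*{B.5: The conditional law}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Consider first a close instance, and put $M=M_1+M_2$. Given $K=k\in\sG$, the pieces of $R$ on the grid intervals are independent by the Markov property. Proposition \ref{prop-int} shows that Algorithm \ref{alg-int} samples them exactly, at total expected cost $O(V)$. Note also that $K\in\sG$ implies $O$. By Propositions \ref{prop-tail} and \ref{prop-mainbranch}, a trial is accepted and leads to a path in $\mathcal H$ with probability
\[
\frac{P_{z_0}\{R\in\mathcal H,\ K\in\sG\}+P_{z_0}\{R\in\mathcal H,\ O,\ K\notin\sG\}}{M}
=\frac{P_{z_0}\{R\in\mathcal H,\ O\}}{M}.
\]
So the first accepted trial yields the law of $R$ given $O$. Each trial is accepted with probability $P_{z_0}(O)/M\ge1/C$.

In particular $M\ge P_{z_0}(O)$, so branch 2 is chosen with probability at most $|\Theta_0|e^{-\eta V}$. A trial therefore has expected cost $O(V^\epsilon+Ve^{-\eta V})=O(V^\epsilon)$. By Wald's identity, the trials up to the first acceptance also have expected cost $O(V^\epsilon)$. They determine $I$ on the grid, which proves (b). Interpolation proves (a).

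For (c), run $N'=\lceil V^{1-\epsilon}\rceil$ new trials without interpolation. Let $W$ be $M$ times the fraction accepted. Then $\E_0[W]=P_{z_0}(O)$, $0\le W\le M$ and $\operatorname{Var}_0(W)\le MP_{z_0}(O)/N'$.

Finally, cover $\sK$ by finitely many of the balls of radius $1/V_0$ around points $\omega\in\sK$, and store the constants for each. An instance that is close to none of these points has bounded $V$, so there are only finitely many such instances. For them, let a trial be a Gillespie run that is accepted if $O$ occurs, and take $M=1$. This changes only the constant $C$.
\end{proof}

Every $k\in\sG$ has $|k|\ge V/C$, and $P_{z_0}\{K\notin\sG\mid O\}\le|\Theta_0|e^{-\eta V}$. This justifies the statement on optimality after Theorem \ref{thm-main}.

\begin{corollary}\label{cor-rate}
Let $t\in\mathcal T$, and let $\hat\pi(t,\cdot)$ be the empirical distribution of $N_s$ independent copies of $z_0+\nu I(t)$. It has expected cost at most $CN_sV^\epsilon$ and is unbiased. For every instance and every $z$,
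\[
\E_0\bigl|\hat\pi(t,z)-\pi(t,z)\bigr|\le\sqrt{\pi(t,z)(1-\pi(t,z))/N_s}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm-main}, $N_s\hat\pi(t,z)$ is binomial with parameters $N_s$ and $\pi(t,z)$.
\end{proof}

\begin{corollary}\label{cor-mu}
Let $Z_0$ have law $\mu$, where $(V,z_0,\bar y)$ is an instance for every $z_0$ in the support of $\mu$. Draw $\tilde Z_0$ from $\mu$, and then draw $I$ and $W$ as in Theorem \ref{thm-main}. Then \eqref{eq-RY} holds. If $W'$ is the weight of any other sampler that satisfies \eqref{eq-RY} and whose initial state has law $\mu$, then the effective sample fractions satisfy
\[
\frac{(\E_0[W])^2}{\E_0[W^2]}\ge\frac1{1+CV^{\epsilon-1}}\,\frac{(\E_0[W'])^2}{\E_0[W'^2]}.
\]
\end{corollary}

\begin{proof}
Put $h(z_0)=P_{z_0}(O)$. Given $\tilde Z_0$, the variables $I$ and $W$ are independent. Hence
\[
\E_0[\phi(I,\tilde Z_0)W]=\sum_{z_0}\mu(z_0)h(z_0)\,\E_{z_0}[\phi(R,z_0)\mid O]=\E[\phi(R,Z_0);\,O],
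\]
which gives \eqref{eq-RY}. Part (c) gives $\E_0[W]=\mu(h)$ and $\E_0[W^2]\le(1+CV^{\epsilon-1})\mu(h^2)$. For the other sampler, apply \eqref{eq-RY} to functions of the initial state alone. This shows that $\E_0[W'\mid\tilde Z_0]$ is proportional to $h(\tilde Z_0)$. By Jensen's inequality, its effective sample fraction is at most $\mu(h)^2/\mu(h^2)$.
\end{proof}

\end{document}
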